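# Finite Termination of Heavy-Ball-Based Hard Thresholding Pursuit for Sparse Phase Retrieval with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Heavy-Ball-Based Hard Thresholding Pursuit for sparse phase retrieval (SPR-HBHTP) is known to stop in finitely many steps when the magnitudes are exact. We determine how much noise this property tolerates. Consider a unit vector in $\mathbb R^n$ with $s$ nonzero entries, $m\gtrsim s\log(en/s)$ Gaussian measurements, and additive Gaussian noise whose standard deviation $\sigma$ is below a small constant. Suppose that the algorithm starts near the signal, its parameters lie in the range of the existing theory, and the nonzero entries are large enough to be identified. We prove that, as $s\to\infty$ with $\log m=s^{o(1)}$, it stops with probability
$$\exp\Big(-\frac{\sigma s}{\pi(\sqrt{1-s/m}+\sqrt{s/m})}\Big)+o(1).$$
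For noise of order $1/s$, the fixed points and two-cycles on the true support are described by two independent Poisson variables. For larger noise, the iteration on the true support has no fixed point near the signal, except with probability $Ce^{-c\sigma s}$. This obstruction is independent of the stepsize and the momentum.

**Keywords:** sparse phase retrieval; Hard Thresholding Pursuit; Heavy-Ball method; finite termination; Poisson limit

**MSC:** 90C26; 65K05; 60F05

## 1. Introduction

Sparse phase retrieval asks for a vector $x\in\mathbb R^n$ with $s$ nonzero entries, given the data
$$y_i=|\langle a_i,x\rangle|+\sigma\varepsilon_i,\qquad i=1,\dots,m. \tag{1}$$
Throughout, $x$ is fixed, $\|x\|_2=1$, and the vectors $a_i\sim\mathcal N(0,I_n)$ and the errors $\varepsilon_i\sim\mathcal N(0,1)$ are independent. Up to scaling, this is the noise model of the experiments in [1,2].

Cai, Li, Lu and You [2] adapted Foucart's Hard Thresholding Pursuit (HTP) [3] to this problem. Each step guesses the missing signs, selects a support, and solves a least-squares problem on it. Li, Zhou, Sun and Tang [1], following [4], added Heavy-Ball momentum to the selection of the support and obtained SPR-HBHTP. Both papers prove that the iteration stops after finitely many steps if $\sigma=0$. For noisy data they prove an error bound, which leaves open whether the iterates settle.

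For linear measurements, HTP with a small stepsize stops whatever the data are [3, Proposition 3.2]. The real error-reduction method [5,6] also stops for all nonnegative data. Its descent argument does not apply to (1), because about $\sigma m/\pi$ of the observations are negative. It is therefore natural to ask: *how much noise can be added before finite termination is lost?*

The termination proofs in [1,2] wait until every sign is correct, which suggests that $\sigma$ must be of order $1/m$. To our knowledge, other work on imperfect data does not address the question. Huang and Xu [7] bound the error of the amplitude least-squares estimator. Chandrasekher, Pananjady and Thrampoulidis [8] obtain sharp error recursions for alternating minimization with fresh samples in each step. Chen and Maleki [9] give error bounds for approximately sparse signals.

We show that the threshold is of order $1/s$. With $\rho=s/m$, and with $\rho$ and $\sigma$ below small absolute constants, our contributions are the following.

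- If $\sigma s$ and $\rho$ converge and $\log m=s^{o(1)}$, we find the limiting law of all periodic orbits near $x$ on the true support (Theorem 1).
- With probability at least $1-Ce^{-c\sigma s}$, there is no fixed point near $x$ on that support (Theorem 2). This also rules out convergence of amplitude flow with a constant stepsize to a point near $x$.
- Under the conditions (2) and (7) below on the parameters, the sample size and the smallest entry, we obtain the stopping probability stated in the abstract for starting points near $\pm x$ (Theorem 3).

Three ideas come from elsewhere. The influence of a sample on its own label is known to create fixed points of Lloyd's algorithm, and Hartigan's rule removes it; see [10]. Our leave-one-out signs are modeled on that rule. Lemma 4 is a discrete analogue of the Kac–Rice formula, which is applied to smooth phase retrieval losses in [11]. Finally, improving a first-moment bound by showing that one solution forces many is a device used for random satisfiability in [12].

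Section 2 recalls the algorithm, Section 3 contains the results and proofs, and Section 4 concludes.

## 2. Preliminary and Algorithms

### 2.1. Notations

The matrix $A$ has rows $a_i^T$, without normalization, and $A_U$ consists of its columns indexed by $U$. The vector $v_J$ is obtained from $v$ by zeroing the entries outside $J$, and $v^J:=v-2v_J$ by reversing the signs on $J$. We write $\odot$ for the entrywise product, $(\cdot)_\pm$ for positive and negative parts, and $\|\cdot\|$ for the Euclidean or spectral norm. We set $\operatorname{sgn}(0)=0$ and $\operatorname{dist}(z,x)=\min\|z\pm x\|$. Further,
$$S:=\operatorname{supp}(x),\quad \xi:=\min_{j\in S}|x_j|,\quad M:=A_S,\quad P:=MM^+,\quad g:=Ax,\quad \Delta:=\sqrt{\rho\log(emn/s^2)},$$
where $M^+$ is the pseudoinverse. Vectors supported in $S$ are identified with elements of $\mathbb R^S$.

The letters $c,C$ denote positive absolute constants that may change from line to line. We always assume $\rho\le\rho_0\le1/20$ and $0<\sigma\le\sigma_0$, where $\rho_0$ and $\sigma_0$ are sufficiently small absolute constants.

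### 2.2. The Algorithm and the Sign Iteration

**Algorithm 1** (SPR-HBHTP [1]). Choose $\alpha>0$, $\beta\ge0$ and an $s$-sparse vector $x^0=x^1$. For $t\ge1$:

1. Set $y^{t+1}=y\odot\operatorname{sgn}(Ax^t)$.
2. Set $u^t=x^t+\frac\alpha mA^T(y^{t+1}-Ax^t)+\beta(x^t-x^{t-1})$, and let $S^{t+1}$ index its $s$ largest entries in modulus.
3. Let $x^{t+1}$ minimize $\|Az-y^{t+1}\|$ subject to $\operatorname{supp}(z)\subseteq S^{t+1}$.

The algorithm *stops* if $\{x^t\}$ is eventually constant. Since the iterates take finitely many values, this is equivalent to convergence. The condition
$$\sqrt2\,(|1-\alpha+\beta|+\beta)<1 \tag{2}$$
holds for every pair of parameters allowed by the theorems of [1].

Once the selected support equals $S$, the algorithm iterates the map
$$T(z):=M^+\big(y\odot\operatorname{sgn}(Mz)\big),\qquad z\in\mathbb R^S .$$
Almost surely, all entries of $P$ are nonzero, and $y$ has a density given $M$. Hence, almost surely,
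$$P(\tau\odot y)\text{ has no zero entry for any nonzero }\tau\in\{0,\pm1\}^m. \tag{3}$$
We assume (3) from now on.

## 3. Termination Analysis

We begin with four lemmas. The first two reduce Algorithm 1 to the map $T$ by the usual HTP argument [1–3].

**Lemma 1.** *For each $\delta\in(0,1/10]$ there are $\lambda\in(0,1/2)$ and $K>0$ with the following property. If $m\ge Ks\log(en/s)$, then with probability at least $1-Ce^{-s}$,*
$$\Big\|\frac{A_U^TA_U}{m}-I\Big\|\le\delta,\qquad \frac1m\big\|A_U^T(y\odot\operatorname{sgn}(Az)-g)\big\|\le\delta\|z-x\|+C\sigma\Delta \tag{4}$$
*for all $|U|\le3s$ and all $s$-sparse $z$ with $\|z-x\|\le\lambda$.*

**Proof of Lemma 1.** The first bound is the restricted isometry property of Gaussian matrices [13, Chapter 9].

A $p\times q$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt q+a$, except with probability $e^{-a^2/2}$. Choose $\gamma$ small and then $K$ large. By a union bound, every submatrix of $A$ with at most $2\gamma m$ rows and $2s$ columns has norm at most $\delta\sqrt m/4$. By Chernoff's bound, at most $\gamma m$ indices have $|g_i|\le\gamma$. Both statements hold with the required probability.

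Let $F=\{i:\operatorname{sgn}(a_i^Tz)\ne\operatorname{sgn}(g_i)\}$. On $F$ we have $|g_i|\le|a_i^T(z-x)|$. With $\lambda^2=\gamma^3/2$, this gives $|F|\le\gamma m+2m\lambda^2/\gamma^2=2\gamma m$. Therefore
$$\big\||g|\odot\operatorname{sgn}(Az)-g\big\|\le\tfrac12\delta\sqrt m\,\|z-x\|,$$
and this vector contributes at most $\delta\|z-x\|$ to (4).

For the noise, condition on $A$. An arrangement of $m$ hyperplanes in $\mathbb R^s$ has at most $(2em/s)^s$ faces, so there are at most $\binom ns(2em/s)^s$ patterns $\tau=\operatorname{sgn}(Az)$. Each vector $A_U^T(\varepsilon\odot\tau)$ is Gaussian with covariance at most $2mI$. A union bound over $U$ and $\tau$ shows that all these vectors have norm at most $Cm\Delta$. ∎

Let $z'$ be the least-squares fit to $y\odot\operatorname{sgn}(Az)$ on a set $U$ of size $s$. The normal equations and (4) give
$$(1-\delta)\|z'-x\|\le\|x_{S\setminus U}\|+\delta\|z-x\|+C\sigma\Delta. \tag{5}$$
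Apply this to the matrix $M$, that is, with $n=s$, and take $\delta=1/10$. We obtain absolute constants $\lambda_0<1/2$ and $C_1\ge1$ such that, with
$$\mathcal B:=\{z\in\mathbb R^S:\|z-x\|\le\lambda_0\},\qquad \theta:=C_1\sqrt{\rho\log(e/\rho)},$$
the following holds with probability at least $1-Ce^{-s}$:
$$\|M\|\le2\sqrt m,\quad \|M^+\|\le\frac2{\sqrt m},\quad \|T(z)-x\|\le\frac{\|z-x\|+\sigma\theta}4\quad\text{for all } z\in\mathcal B. \tag{6}$$
We take $\rho_0$ and $\sigma_0$ so small that $\theta\le1/20$ and $\sigma\theta\le\lambda_0$. Then (6) implies $T(\mathcal B)\subseteq\mathcal B$.

**Lemma 2.** *Assume (2). There are $\lambda_1\in(0,\lambda_0]$ and $K\ge1/\rho_0$, depending only on $(\alpha,\beta)$, with the following property. If*
$$m\ge Ks\log(en/s),\qquad \xi\ge K\sigma\Delta, \tag{7}$$
*then, with probability at least $1-Ce^{-s}$, every run with $\|x^0-x\|\le\lambda_1$ satisfies $S^t=S$, $x^t\in\mathcal B$ and $x^{t+1}=T(x^t)$ for all $t\ge K\log(e/\xi)$.*

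**Proof of Lemma 2.** Put $d_t=\|x^t-x\|$ and $\lambda_1=\min\{\lambda,\lambda_0\}$, with $\lambda$ from Lemma 1. We have
$$u^t-x=(1-\alpha+\beta)(x^t-x)-\beta(x^{t-1}-x)+\alpha\Big(I-\frac{A^TA}m\Big)(x^t-x)+\frac\alpha mA^T(y^{t+1}-g).$$
The selection rule gives $\|u^t_{S\setminus S^{t+1}}\|\le\|u^t_{S^{t+1}\setminus S}\|$. If $d_t\le\lambda_1$, it follows from (4) that
$$\|x_{S\setminus S^{t+1}}\|\le\sqrt2\,\|(u^t-x)_{S\cup S^{t+1}}\|\le\sqrt2\big[(|1-\alpha+\beta|+2\alpha\delta)d_t+\beta d_{t-1}+C\alpha\sigma\Delta\big].$$
For small $\delta$, (2) and (5) now give $d_{t+1}\le q\max\{d_t,d_{t-1}\}+K'\sigma\Delta$, where $q<1$ and $K'$ depend only on $(\alpha,\beta)$.

For large $K$, (7) gives $K'\sigma\Delta/(1-q)\le\min\{\lambda_1,\xi/2\}$. By induction, $d_t\le\lambda_1$ and $d_t\le q^{\lfloor t/2\rfloor}+\xi/2$. Finally, $d_t<\xi$ forces $S^t=S$. ∎

**Lemma 3** (see [14] for the tail bound). *Let $H\subseteq\mathbb R^m$ be a subspace of dimension $N$, and let $0\ne p\in H$. Let $Q$ be the orthogonal projection onto a uniformly distributed $d$-dimensional subspace of $H$, where $0<d<N$. On an enlarged probability space,*
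$$Qp=Bp+\sqrt{B(1-B)}\,\|p\|\,\frac{\zeta^\perp}{\|\zeta^\perp\|}.$$
*Here $B\sim\mathrm{Beta}(d/2,(N-d)/2)$ and $\zeta\sim\mathcal N(0,I_m)$ are independent, and $\zeta^\perp$ is the projection of $\zeta$ onto $H\cap p^\perp$. Moreover, $\mathbb P(|BN/d-1|>a)\le Ce^{-ca^2d}$ for $0<a\le1$.*

The representation follows from invariance under the rotations of $H$ that fix $p$.

The next lemma transfers sums over sign patterns to the *linear model*
$$b=g+\sigma w,\qquad w\sim\mathcal N(0,I_m)\text{ independent of }M. \tag{8}$$

**Lemma 4.** *For every measurable $\Phi\ge0$,*
$$\mathbb E\sum_{\tau\in\{\pm1\}^m}\Phi(M,\tau,\tau\odot y)=\mathbb E\sum_{\tau\in\{\pm1\}^m}\Phi(M,\tau,b)\,\Lambda_\tau,\qquad \Lambda_\tau:=\prod_{i:\,\tau_ig_i<0}e^{-2b_ig_i/\sigma^2}.$$

**Proof of Lemma 4.** Given $M$, the law of $\tau\odot y$ is $\mathcal N(\tau\odot|g|,\sigma^2I)$. Its density with respect to $\mathcal N(g,\sigma^2I)$ is $\Lambda_\tau$. ∎

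### 3.1. Noise of Order $1/s$

In this subsection,
$$s\to\infty,\qquad \log m=s^{o(1)},\qquad \rho\to\bar\rho\in[0,\rho_0],\qquad \sigma s\to\mu\in[0,\infty), \tag{9}$$
and constants may depend on $\mu$. Put $\ell=s^{1/100}$ and $\omega=s^{-1/4}/m$. For $b\in\mathbb R^m$, define the leave-one-out fit
$$L_i=L_i(b):=\sum_{j\ne i}P_{ij}b_j .$$
Call $(M,b)$ *regular* if the following conditions hold.

- (R1) $\|M\|\le2\sqrt m$, $P_{ii}\le2\rho$ for all $i$, and $|P_{ij}|\le\ell\sqrt s/m$ for all $i\ne j$.
- (R2) $\|b-g\|_\infty\le\ell/s$ and $\|Pb-g\|_\infty\le\ell/s$.
- (R3) $\#\{i:|L_i|\le a\}\le\ell ma$ for all $a\ge1/m$.
- (R4) $|L_i|>\omega$ and $\big||L_i|-P_{ii}|b_i|\big|>\omega$ for all $i$.

Call $\tau\in\{\pm1\}^m$ an *anchor* if $(M,\tau\odot y)$ is regular and $\tau=\operatorname{sgn}L(\tau\odot y)$. For an anchor, set
$$I_\pm:=\{i:|L_i(\tau\odot y)|<\pm P_{ii}y_i\}.$$
These are the measurements whose own contribution outweighs that of all the others. Let $\mathcal C$ be the set of patterns in $\{\pm1\}^m$ that agree with $\tau$ outside $I:=I_+\cup I_-$. The map $T$ acts on sign patterns by $\Psi(\tau'):=\operatorname{sgn}P(\tau'\odot y)$.

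**Lemma 5.** *Let $\tau$ be an anchor and let $s$ be large.*

*(i) For $\tau'\in\mathcal C$, the map $\Psi$ reverses exactly the signs in $I_-$, and $\operatorname{sgn}L(\tau'\odot y)=\tau$.*

*(ii) If $z\in\mathbb R^S$ and $\|z-x\|\le\ell/s$, the orbit of $\operatorname{sgn}(Mz)$ enters $\mathcal C$ within $C\log m$ steps.*

*(iii) There is no other anchor.*

**Proof of Lemma 5.** Let $b=\tau\odot y$. By (R1) and (R2),
$$|L_i-(1-P_{ii})g_i|\le2\ell/s,\qquad |b_i|\le2|L_i|+C\ell/s. \tag{10}$$
For $\tau'\in\{0,\pm1\}^m$, let $J(\tau')=\{i:\tau_i'\ne\tau_i\}$ and $D(\tau')=\|b_{J(\tau')}\|_1/m$. With $\psi_i=L_i(\tau'\odot y)-L_i$, we have
$$(P(\tau'\odot y))_i=L_i+P_{ii}\tau_i'y_i+\psi_i,\qquad |\psi_i|\le2\ell\sqrt s\,D(\tau'). \tag{11}$$
By (R3) and (10),
$$\frac1m\sum_{|L_i|\le a}|b_i|\le C\ell a\,(a+\ell/s)\qquad\text{for }a\ge1/m. \tag{12}$$

Suppose first that $|L_i|\le C\ell/m$ on $J(\tau')$. Then $D(\tau')\le C\ell^3/(sm)$, and so $|\psi_i|<\omega$ for all $i$. By (R4) and (11), $\Psi(\tau')_i$ equals $\tau_i$ outside $I$ and $\operatorname{sgn}(\tau_i'y_i)$ for those $i\in I$ with $\tau'_i\neq0$. Also $\operatorname{sgn}(L_i+\psi_i)=\tau_i$. By (10), $|L_i|\le C\ell/m$ on $I$, so this case includes every $\tau'\in\mathcal C$. This proves (i).

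For (ii), let $\tau'=\operatorname{sgn}(Mz)$, $d=M(z-x)$ and $a=s^{-2/3}$. If $i\in J(\tau')$ and $|L_i|>a$, then (10) gives $\tau_i=\operatorname{sgn}g_i$ and $|g_i|\ge a/2$. Hence $|d_i|\ge|g_i|$ and $|b_i|\le2|g_i|\le4d_i^2/a$. Together with (12), this yields
$$D(\tau')\le C\ell^2s^{-4/3}\le s^{-5/4}.$$

Now let $\tau'$ be any pattern with $D(\tau')\le s^{-5/4}$. If $i\in J(\Psi(\tau'))$, then $|L_i|\le P_{ii}|b_i|+|\psi_i|$. By (10), this implies
$$|L_i|\le C\ell\big(1/m+\sqrt s\,D(\tau')\big)\le C\ell s^{-3/4}. \tag{13}$$
Inserting the first bound of (13) in (12), we get
$$D(\Psi(\tau'))\le C\ell^3s^{-3/4}\big(1/m+\sqrt s\,D(\tau')\big)\le\tfrac12D(\tau')+C\ell^3s^{-3/4}/m .$$
The bound $D\le s^{-5/4}$ therefore persists, and $D\le C\ell^3s^{-3/4}/m$ after $C\log m$ steps. By (13), the next pattern falls under the case treated first. It has no zero entry by (3), so its image lies in $\mathcal C$.

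For (iii), apply (ii) with $z=x$. By (i), $\tau=\operatorname{sgn}L(\tau'\odot y)$ for every sufficiently late pattern $\tau'$ on the orbit of $\operatorname{sgn}g$. This orbit does not depend on $\tau$. ∎

**Lemma 6.** *In the model (8), there are $B\in(0,1)$ and $\zeta\sim\mathcal N(0,I_m)$, with $g,w,\zeta,B$ independent, such that the following holds. Put*
$$\tilde L_i:=(1-B)g_i+\sigma\sqrt{B(1-B)}\,\zeta_i .$$
*With probability tending to one, $|B/\rho-1|\le\ell/\sqrt s$, the pair $(M,b)$ is regular, and for all $i$,*
$$\operatorname{sgn}L_i=\operatorname{sgn}\tilde L_i,\qquad \operatorname{sgn}(|L_i|-P_{ii}|b_i|)=\operatorname{sgn}(|\tilde L_i|-B|b_i|).$$

**Proof of Lemma 6.** Given $(g,w)$, the range of $M$ is spanned by $g$ and a uniform $(s-1)$-dimensional subspace of $g^\perp$. Apply Lemma 3 to the projection $w^\perp$ of $w$ onto $g^\perp$. Then $B=\rho+O_P(\sqrt s/m)$.

The vector $w-w^\perp$ is a multiple of $g$, and $\zeta-\zeta^\perp$ is a combination of $g$ and $w$. All three coefficients are $O_P(m^{-1/2})$, and so is $\|w^\perp\|/\|\zeta^\perp\|-1$. Hence, with scalar error coefficients,
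$$Pw=Bw+\sqrt{B(1-B)}\,\zeta+O_P(m^{-1/2})\,g+O_P(\sqrt s/m)\,w+O_P(\sqrt s/m)\,\zeta. \tag{14}$$

The remaining statements hold with probability tending to one. Lemma 3 for the coordinate vectors and a union bound show that all entries of $P-\rho I$ are at most $C\sqrt{s\log m}/m$ in modulus. All entries of $g,w,\zeta$ are at most $C\sqrt{\log m}$ in modulus. With (14), this gives (R1) and (R2).

We also have $|g_i|\le2|\tilde L_i|+C\sigma\sqrt{\rho\log m}$ and $|b_i|\le2|\tilde L_i|+C\sigma\sqrt{\log m}$. Substituting (14) in $L_i=g_i+\sigma(Pw)_i-P_{ii}b_i$ therefore gives
$$|L_i-\tilde L_i|+|P_{ii}-B||b_i|\le\frac{\ell}{\sqrt s}\Big(|\tilde L_i|+\frac1m\Big)\qquad\text{for all }i. \tag{15}$$

Given $(w,\zeta,B)$ with $B\le2\rho$, each of $\tilde L_i$ and $\tilde L_i\pm Bb_i$ is affine in $g_i$ with slope at least $1/2$. Since $m\omega\to0$, all these numbers exceed $3\omega$ in modulus. If $|\tilde L_i|\le\ell/m$, the error in (15) is below $\omega$. Otherwise that error is $o(|\tilde L_i|)$, and $B|b_i|\le|\tilde L_i|/4$. In both cases (R4) and the two sign identities follow.

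Finally, $|L_i|\le a$ with $a\ge1/m$ implies $|\tilde L_i|\le2a$. The expected number of indices satisfying the latter inequality is at most $Cma$. Markov's inequality at the $O(\log m)$ dyadic scales in $[1/m,1]$ gives (R3), because $\log m=o(\ell)$. ∎

We can now describe all periodic orbits near the signal.

**Theorem 1** (Poisson limit). *Assume (9). There are random sets $I_+\subseteq\{i:y_i>0\}$ and $I_-\subseteq\{i:y_i<0\}$ whose sizes converge jointly in law to independent Poisson variables with means*
$$\mu_\pm=\frac{\mu}{\pi(\sqrt{1-\bar\rho}\mp\sqrt{\bar\rho})},$$
*and such that the following holds with probability tending to one.*

*(i) The map $T$ has exactly $2^{|I_+|+|I_-|}$ periodic points in $\mathcal B$. Every orbit starting in $\mathcal B$ reaches one of them within $C\log m$ steps.*

*(ii) If $I_-$ is empty, all these points are fixed. Otherwise they all have period two, and exactly the signs in $I_-$ alternate.*

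**Proof of Theorem 1.** Let $I_\pm$ be the sets associated with the anchor, or empty sets if there is no anchor.

Suppose that an anchor exists and that (6) holds. Every orbit in $\mathcal B$ comes within $\ell/s$ of $x$ after $C\log s$ steps. By Lemma 5, it then reaches one of the points $z_{\tau'}=M^+(\tau'\odot y)$ with $\tau'\in\mathcal C$. These points satisfy $\operatorname{sgn}(Mz_{\tau'})=\Psi(\tau')$ and $T(z_{\tau'})=z_{\Psi(\tau')}$. They are therefore distinct and have the stated periods. They lie in $\mathcal B$, because
$$\|Mz_{\tau'}-g\|\le\|P(\tau\odot y)-g\|+2\|y_I\|\le C\sqrt m\,\ell/s .$$

It remains to show that an anchor exists with probability tending to one, and to find the law of $(|I_+|,|I_-|)$. Let $\Omega$ be the event of Lemma 6, and put
$$\tilde\tau=\operatorname{sgn}\tilde L,\qquad \tilde I_\pm=\{i:|\tilde L_i|<\pm B\tilde\tau_ib_i\}.$$
There is at most one anchor, so Lemma 4 gives
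$$\mathbb P\big(\text{an anchor exists},\,|I_+|=j,\,|I_-|=k\big)\ge\mathbb E\big[\Lambda_{\tilde\tau};\ \Omega,\ |\tilde I_+|=j,\ |\tilde I_-|=k\big]. \tag{16}$$

Condition on a value of $B$ with $|B/\rho-1|\le\ell/\sqrt s$, and let $r=B/(1-B)$. The pattern $\tilde\tau$ does not depend on $w$, and $\tilde\tau_ig_i<0$ implies $|g_i|\le\sigma\sqrt r|\zeta_i|$. Integrating over $w$ first, we obtain
$$\mathbb E[\Lambda_{\tilde\tau}^2\mid B]\le\Big(1+\sigma\sqrt r\,\mathbb E\big[|\zeta_1|(e^{4r\zeta_1^2}-1)\big]\Big)^m\le e^{Cm\sigma r^{3/2}}=O(1).$$
By the Cauchy–Schwarz inequality, $\Omega$ may be replaced in (16) by the condition on $B$ alone, at a cost $o(1)$.

The weight $\Lambda_{\tilde\tau}$ is a probability density that moves the mean of $b_i$ from $g_i$ to $\tilde\tau_i|g_i|$. Under the weighted law, $\tilde\tau_ib_i=|g_i|+\sigma\varepsilon_i'$, where all the $g_i,\zeta_i,\varepsilon_i'$ are independent standard normal variables. The indices thus fall in $\tilde I_\pm$ independently, with probabilities $p_\pm$ that we now compute.

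Drop the index, put $u=|g|/\sigma$, and absorb $\operatorname{sgn}g$ into $\zeta$. Membership in $\tilde I_\pm$ means $|u+\sqrt r\zeta|<\pm r(u+\varepsilon')$. Setting
$$U_1=-\frac{\sqrt r\zeta+r\varepsilon'}{1+r},\qquad U_2=-\frac{\sqrt r\zeta-r\varepsilon'}{1-r},$$
this reads $U_1<u<U_2$ for $\tilde I_+$ and $U_2<u<U_1$ for $\tilde I_-$. The standard deviations $v_1,v_2,v_{12}$ of $U_1,U_2,U_1-U_2$ satisfy
$$v_{12}=\frac{2r\sqrt{1+r}}{1-r^2},\qquad v_2-v_1=\sqrt r\,v_{12}.$$
The density of $u$ on $(0,\infty)$ is $\sigma\sqrt{2/\pi}\,(1+O(\sigma^2u^2))$. Hence
$$p_-=\sigma\sqrt{2/\pi}\,\big(\mathbb E\max\{U_1,U_2,0\}-\mathbb E(U_2)_++O(\sigma^2r)\big),$$
and $p_+$ is obtained by exchanging $U_1$ and $U_2$.

The range of three numbers is half the sum of their mutual distances. By symmetry, this gives $\mathbb E\max\{U_1,U_2,0\}=(v_1+v_2+v_{12})/(2\sqrt{2\pi})$. Also $\mathbb E(U_i)_+=v_i/\sqrt{2\pi}$. Therefore
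$$p_\pm=(1+o(1))\frac{\sigma v_{12}(1\pm\sqrt r)}{2\pi}=(1+o(1))\frac{\sigma B}{\pi(\sqrt{1-B}\mp\sqrt B)},$$
and $mp_\pm\to\mu_\pm$, uniformly over the admitted values of $B$.

The right side of (16) consequently tends to the product of the two Poisson probabilities. These limits sum to one over $(j,k)$, while the events on the left are disjoint. Hence the left side has the same limit, and an anchor exists with probability tending to one. ∎

### 3.2. Larger Noise

When $\sigma$ is a constant, many signs interact and Lemma 5 no longer applies. We count approximate fixed points instead. Their expected total weight grows at only a small exponential rate in $\sigma s$, whereas a single one forces a much larger total.

For $0<\eta\le\sigma/4$, define the weight
$$W_\tau(b):=\mathbf 1\{\|M^+b-x\|\le\sigma\theta\}\,\exp\big(-\|(\tau\odot Pb)_-\|^2/\eta^2\big).$$

**Lemma 7.** *In the model (8), the sum $Y=\sum_{\tau\in\{\pm1\}^m}W_\tau(b)\Lambda_\tau$ satisfies*
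$$\mathbb EY^2\le2\exp\big(Cm(\eta+\sigma\theta^3)\big).$$

**Proof of Lemma 7.** Let $v=M^+b-x$, $d=Mv$ and $f=Pb=g+d$. We may assume $\|v\|\le\sigma\theta$. Given $(M,v)$, the law of $b$ is $\mathcal N(f,\sigma^2(I-P))$. With $F=\{i:\tau_ig_i<0\}$, it follows that
$$\mathbb E[\Lambda_\tau^2\mid M,v]=\exp\frac{8\|(I-P)g_F\|^2-4\langle f,g_F\rangle}{\sigma^2}\le\prod_{i\in F}e^{4g_i(g_i-d_i)/\sigma^2}.$$
Minkowski's inequality gives $\mathbb E[Y^2\mid M,v]\le\prod_iR_i^2$, where
$$R_i=\begin{cases}1+e^{-f_i^2/\eta^2}e^{2g_i(g_i-d_i)/\sigma^2},&f_ig_i>0,\\[2pt] e^{-f_i^2/\eta^2}+e^{2g_i(g_i-d_i)/\sigma^2},&f_ig_i<0.\end{cases}$$
In the first case we use $2g_i(g_i-d_i)\le5f_i^2+7d_i^2$. In the second we use $|f_i|,|g_i|\le|d_i|$. Thus
$$R_i\le1+e^{7d_i^2/\sigma^2-f_i^2/(2\eta^2)}+\mathbf 1\{|f_i|\le|d_i|\}\,(e^{4d_i^2/\sigma^2}-1). \tag{17}$$

Given $M$, we have $v\sim\mathcal N(0,\sigma^2(M^TM)^{-1})$. Let $\mathbb E'$ refer to a matrix $M$ with independent rows of law $\mathcal N(0,(I+vv^T/\sigma^2)^{-1})$. By Bayes' formula, the law of $M$ given $v$ has a density proportional to $\sqrt{\det M^TM}$ with respect to this law.

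Under $\mathbb E'$, this square root is a constant times a product of independent variables $\chi_j$, $m-s<j\le m$. Since $(\mathbb E\chi_j)^2\ge j-1$, the density has second moment at most $m/(m-s)\le2$. Therefore
$$\mathbb E[Y^2\mid v]\le\sqrt2\,(\mathbb E'R_1^4)^{m/2}.$$

Under $\mathbb E'$, the variable $f_1$ is centered Gaussian with variance in $[1/2,2]$. Write $d_1=\phi f_1+\sigma X$, where $X$ is centered Gaussian and independent of $f_1$. Then $|\phi|\le2\sigma\theta$ and $\operatorname{Var}X\le\theta^2$. By (17), $R_1\le1+R'$ with
$$R'=e^{14X^2-f_1^2/(4\eta^2)}+\mathbf 1\{|f_1|\le2\sigma|X|\}\,(e^{16X^2}-1).$$
Hence $R_1^4\le1+CR'e^{48X^2}$. Integrating over $f_1$ and then over $X$, and using $\theta\le1/20$, we get $\mathbb E'R_1^4\le1+C(\eta+\sigma\theta^3)$. ∎

For absolute constants $c_0\le1$ and $C_2$, fixed in the next proof, put
$$k=\lfloor c_0\sigma s\rfloor,\qquad \nu=12\sigma\rho\sqrt{k/s}.$$
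Call $(M,b)$ *flexible* if at least $2^{k-1}$ sets $J\subseteq\{1,\dots,m\}$ satisfy
$$\|b_J\|\le2\sigma\sqrt k,\qquad \min_{q\in[0,33]^m}\|P(b^J)-q\odot(Pb)^J\|\le C_2\nu\sqrt k. \tag{18}$$
In words, reversing the data on $J$ reverses the fitted signs on $J$ and no others, up to a small error.

**Lemma 8.** *In the model (8), if $k\ge1$, then $(M,b)$ is flexible with probability at least $1-Ce^{-k}$.*

**Proof of Lemma 8.** Put $f=Pb$ and $h=b-f$. The law of $(M,b)$ is invariant under orthogonal transformations of $\mathbb R^m$. We can thus realize $(f/\|f\|,h/\|h\|)$ as the Gram–Schmidt orthonormalization of independent standard Gaussian vectors $(\gamma,\gamma')$, independent of the two norms. Given these vectors and norms, the range of $M$ is spanned by $f$ and a uniform $(s-1)$-dimensional subspace of $\{f,h\}^\perp$.

Except with probability $Ce^{-cm}$, we have
$$f=\kappa_1\gamma,\qquad h=\sigma\kappa_2(\gamma'-\kappa_3\gamma),\qquad |\kappa_1-1|,\ |\kappa_2-1|,\ |\kappa_3|\le0.05 .$$
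The number of indices with $\gamma_j\in[0.3\sigma\rho,0.4\sigma\rho]$ and $\gamma_j'\in[1.3,1.6]$ is binomial. Choose $c_0$ so that its mean is at least $8c_0\sigma s$. There are then at least $k$ such indices, except with probability $e^{-k}$. They satisfy
$$\sigma\rho/4\le f_j\le\sigma\rho/2,\qquad \sigma\le h_j\le b_j\le2\sigma. \tag{19}$$

Let $J$ be a uniformly random subset of the first $k$ of these indices. If $(M,b)$ is not flexible, then $J$ violates (18) with conditional probability at least $1/2$. It therefore suffices to prove (18) for this random set with probability $1-Ce^{-k}$. Its first part follows from (19), and the case $J=\emptyset$ is trivial.

Let $p$ be the projection of $b_J$ onto $\{f,h\}^\perp$. By (19),
$$\|b_J-p\|\le C\sigma k/\sqrt m,\qquad \kappa:=1-2\langle b_J,f\rangle/\|f\|^2\in[1/2,1].$$
Lemma 3 provides $B$ and $\zeta$, independent of $(\gamma,\gamma',J)$, such that
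$$P(b^J)=(\kappa f-2Bb_J)-\nu_J\zeta+\big[2B(b_J-p)+\nu_J(\zeta-\zeta^\perp)\big], \tag{20}$$
where $\nu_J=2\sqrt{B(1-B)}\|p\|/\|\zeta^\perp\|$. The vector $\zeta-\zeta^\perp$ is a standard Gaussian vector in a three-dimensional space. Except with probability $Ce^{-k}$, we thus have
$$\rho/2\le B\le2\rho,\qquad \|\zeta^\perp\|\ge\sqrt m/2,\qquad \|\zeta-\zeta^\perp\|\le C\sqrt k.$$
Then $\nu_J\le\nu$, and the square bracket in (20) has norm at most $C\nu\sqrt k$. By (19), $\kappa f-2Bb_J=q'\odot f^J$ for some $q'\in[1/2,32]^m$.

From each entry of $\nu_J\zeta$, absorb a part of modulus at most $|f_i|/2$ into this product. The new coefficients lie in $[0,33]$, and the remainder has squared norm at most $\nu^2V$, where
$$V=\sum_i\big(|\zeta_i|-|\gamma_i|/(3\nu)\big)_+^2 .$$
For $a\ge0$, direct integration gives $\mathbb E\exp\big((|\zeta_1|-a)_+^2/4\big)\le1+\sqrt2e^{-a^2/2}$. Averaging over $\gamma$, we obtain $\mathbb Ee^{V/4}\le e^{5m\nu}$. Now $5m\nu=60\sigma s\sqrt{k/s}\le k$ if $\sigma_0$ is small. Hence $\mathbb P(V>8k)\le e^{-k}$, which proves (18). ∎

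**Theorem 2** (Absence of fixed points). *Let $\rho\le\rho_0$ and $0<\sigma\le\sigma_0$. With probability at least $1-Ce^{-c\sigma s}$,*
$$\|T(z)-z\|\ge c(\sigma\rho)^{3/2}$$
*for every $z\in\mathcal B$ such that $Mz$ has no zero entry. On this event, $T$ has no fixed point in $\mathcal B$.*

**Proof of Theorem 2.** By increasing $C$ we may assume $k\ge1$, so that $\sigma s\le2k/c_0$. Take $\eta=c_1\sigma\rho$. Then
$$m(\eta+\sigma\theta^3)=\sigma s\big(c_1+C_1^3\sqrt\rho\,\log^{3/2}(e/\rho)\big).$$
Choose $c_1$ and $\rho_0$ so that Lemma 7 gives $\mathbb EY^2\le2e^{k/5}$. Then choose $\sigma_0$ so that $C_2\nu\le\eta/4$ and $8\sqrt{k/m}\le\theta/2$.

Let $Z=\sum_{\tau\in\{\pm1\}^m}W_\tau(\tau\odot y)$, and let $Z'$ be the same sum over those $\tau$ for which $(M,\tau\odot y)$ is not flexible. Lemmas 4, 7 and 8 and the Cauchy–Schwarz inequality give
$$\mathbb EZ\le2e^{k/10},\qquad \mathbb EZ'\le Ce^{-2k/5}.$$
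By Markov's inequality, with probability at least $1-Ce^{-k/10}$, both (6) and the following bounds hold:
$$Z<2^{k-1}e^{-k/4},\qquad Z'<e^{-k/4}. \tag{21}$$

Suppose that some $z$ violates the assertion. Put $\tau=\operatorname{sgn}(Mz)$ and $b=\tau\odot y$, so that $M^+b=T(z)$. If $c$ is small, (6) gives $\|M^+b-x\|\le\sigma\theta/2$ and
$$\|(\tau\odot Pb)_-\|\le\|M(T(z)-z)\|\le2c\sigma\rho\sqrt{\sigma s}\le\eta\sqrt k/132 .$$
Thus $W_\tau(b)\ge e^{-k/4}$, and the bound on $Z'$ shows that $(M,b)$ is flexible.

For each set $J$ satisfying (18), we have $\tau^J\odot y=b^J$ and
$$\|M^+b^J-x\|\le\sigma\theta/2+8\sigma\sqrt{k/m}\le\sigma\theta .$$
Since $\tau^J\odot(Pb)^J=\tau\odot Pb$, we also have
$$\|(\tau^J\odot P(b^J))_-\|\le33\|(\tau\odot Pb)_-\|+\eta\sqrt k/4\le\eta\sqrt k/2 .$$
So at least $2^{k-1}$ distinct patterns contribute $e^{-k/4}$ or more to $Z$. This contradicts (21).

Finally, if $z\in\mathcal B$ were a fixed point, then $Mz$ would have no zero entry by (3). ∎

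Theorem 2 does not involve $\alpha$, $\beta$ or $\xi$. It also applies to amplitude flow, which for $\beta=0$ is the reshaped Wirtinger flow of [15].

**Corollary 1.** *On the event of Theorem 2, the following holds for all $\alpha>0$, all $\beta\ge0$ and all starting points. Algorithm 1 cannot stop at a point of $\mathcal B$ with support $S$, and the iteration*
$$z^{t+1}=z^t+\frac\alpha mM^T\big(y\odot\operatorname{sgn}(Mz^t)-Mz^t\big)+\beta(z^t-z^{t-1})$$
*cannot converge to a point of $\mathcal B$.*

**Proof of Corollary 1.** A stopping point with support $S$ is a fixed point of $T$. If $z^t\to z\in\mathcal B$, then some nonzero pattern $\tau=\operatorname{sgn}(Mz^t)$ occurs infinitely often. Passing to the limit gives $z=M^+(\tau\odot y)$. By (3), $Mz$ has no zero entry, so $\operatorname{sgn}(Mz)=\tau$ and $T(z)=z$. ∎

### 3.3. Finite Termination

We now return to the full algorithm.

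**Theorem 3.** *Fix $(\alpha,\beta)$ satisfying (2), and assume (7) and $0<\sigma\le\sigma_0$. Let $x^0$ be an $s$-sparse vector, possibly depending on the data, with $\operatorname{dist}(x^0,x)\le\lambda_1$.*

*(i) With probability at least $1-Ce^{-c\sigma s}$, we have $\|x^{t+1}-x^t\|\ge c(\sigma\rho)^{3/2}$ for all $t\ge K\log(e/\xi)$.*

*(ii) If $s\to\infty$ and $\log m=s^{o(1)}$, then*
$$\mathbb P(\text{Algorithm 1 stops})=\exp\Big(-\frac{\sigma s}{\pi(\sqrt{1-\rho}+\sqrt\rho)}\Big)+o(1).$$

*(iii) If, in addition, $\sigma s$ is bounded, then with probability tending to one the iterates are constant or have period two after $O(\log m+\log(1/\xi))$ steps.*

**Proof of Theorem 3.** Replacing $x$ by $-x$ does not change the data. We may therefore intersect the relevant events for $x$ and $-x$, and assume $\|x^0-x\|\le\lambda_1$. Since $T$ is odd, the two choices give the same periods.

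By Lemma 2, the iterates follow an orbit of $T$ in $\mathcal B$ from step $K\log(e/\xi)$ on. Part (i) now follows from Theorem 2 and (3).

For (ii) and (iii), it suffices to consider subsequences along which $\rho$ converges and $\sigma s\to\mu\in[0,\infty]$. If $\mu=\infty$, part (i) shows that the stopping probability tends to zero. If $\mu<\infty$, Theorem 1 gives (iii). It also shows that, outside an event of probability $o(1)$, the algorithm stops exactly when $I_-=\emptyset$. The probability of this event tends to $e^{-\mu_-}$. ∎

**Remark 1.** For $\sigma=O(1/s)$, the second condition in (7) holds as soon as $\xi$ exceeds a suitable constant times $1/s$. For constant $\sigma$ and entries of comparable size, it asks for $m\gtrsim s^2\log(emn/s^2)$. When $m\le n$, this is at most the order already required by the spectral initialization in [1].

**Remark 2.** If $y\ge0$, the classical descent inequality
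$$\big\||MT(z)|-y\big\|^2\le\big\||Mz|-y\big\|^2-\|M(T(z)-z)\|^2$$
holds, and $T$ takes finitely many values. Freezing the support and replacing $y$ by $y_+$ therefore restores termination. The same inequality shows that, for nonnegative data, the amplitude least-squares estimator is a fixed point of $T$; compare [7, Lemma 3.2]. By Theorem 2, this characterization does not extend to the model (1).

## 4. Conclusions

Under the assumptions of Theorem 3, SPR-HBHTP stops with probability tending to one if $\sigma s\to0$, and with probability tending to zero if $\sigma s\to\infty$. The scale $1/s$ has a simple interpretation. About $\sigma m/\pi$ observations are negative, and each keeps reversing its own sign with probability comparable to its leverage $s/m$. Additional measurements therefore do not change the order of the threshold.

The formula for the stopping probability does not cover parameters outside (2), including the pair $(2,0.7)$ used in the experiments of [1], although Corollary 1 does apply to them. It also does not cover signals whose support cannot be identified. The length of the terminal cycle when $\sigma s\to\infty$ remains open.
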